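# The Price of Breaking the Stochastic Rounding Floor with Elementwise Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training saves the most memory when no high-precision copy of the weights is kept. For momentum-free Adam with stochastic rounding (SR), Ozkara, Yu and Park (2025) prove a bound on the average squared gradient norm with a non-vanishing quantization term of order $dRL\Delta$. Here $d$ is the dimension, $R$ bounds the gradient entries, $L$ is the smoothness constant and $\Delta$ is the grid spacing. We determine how far this term can be improved on a uniform grid. Replacing SR by any other shift-invariant rounding rule cannot improve its order. Yet an elementwise optimizer with no auxiliary variables can go below it, using a clock, a replayable random seed and the low-order bits of the weights. The optimal number of steps for such an optimizer to reach $d\varepsilon^2$ is

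$$\Theta\Big(\frac{LDR^2}{\varepsilon^4}+\frac{L^2DR^3\Delta}{\varepsilon^6}\Big).$$

The matching bounds are for smooth non-convex losses with initial gap at most $dD\le dR^2/L$, in polynomially large dimension. They hold for $L\Delta(R/L\Delta)^{\delta}\le\varepsilon\le c\sqrt{LD}$, with $\delta>0$ fixed and $R/L\Delta$ large. The SR floor is thus the accuracy at which the complexity changes from $\varepsilon^{-4}$ to $\varepsilon^{-6}$. Both bounds extend to any number of auxiliary bits and to joint updates of groups of fixed size.

## 1 Introduction

Mixed precision training keeps a high-precision master copy of the weights so that small updates are not lost (Micikevicius et al., 2018). Ozkara et al. (2025) showed that language models with billions of parameters can be trained without this copy. Their optimizer updates each weight separately, rounds it stochastically with a seed shared by all devices, and adds no variables to those of Adam.

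Their theory leaves a gap. With $\beta_1=0$, their Theorem 2 bounds the average squared gradient norm $G_T$ by Adam's usual terms plus a quantization error that tends to

$$dRL\Delta\sqrt{\ln(1/\beta_2)/(1-\beta_2)}.$$

This is $\Theta(dRL\Delta)$ for $\beta_2\ge1/2$. Representing the answer on the grid only costs order $dL^2\Delta^2$, which is smaller by the factor $R/L\Delta$. The loss could come from the analysis, from SR itself, or from the absence of auxiliary variables.

We separate these three causes. Our contributions, all for a uniform grid, are as follows.

- **A better rounding rule does not help.** If $R\ge12L\Delta$ and $D\ge R\Delta$, every momentum-free shift-invariant rule has worst-case $G_T\ge dRL\Delta/270$ at every horizon. This includes biased rules, dither correlated over time, and all learning rate schedules (Theorem 1).
- **Auxiliary variables are not needed to break the floor.** We construct an elementwise optimizer that stores its evidence in the low-order bits of the weights, masked by the seed. In polynomial time it comes within a squared logarithm of $dL^2\Delta^2$ (Theorem 2).
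- **Breaking the floor costs $\varepsilon^{-6}$.** Our main result is a lower bound for all elementwise optimizers in polynomially large dimension, when $LD\le R^2$ (Theorem 3). It matches the construction up to a constant when $\varepsilon$ exceeds $L\Delta$ by any fixed power of $R/L\Delta$. For groups of $k$ jointly updated weights, the transition moves to a smaller $\varepsilon$ and the exponent becomes $5+k$.

| Update rule, without momentum or master weights | Worst-case $G_T/d$ | Source |
|---|---|---|
| Adam with SR | Adam's terms $+\,O(RL\Delta)$ | Ozkara et al. (2025) |
| Any shift-invariant rule | $\Omega(RL\Delta)$ | Theorem 1 |
| Best elementwise rule | $\Theta\big(e_T+e_T^{2/3}(RL\Delta)^{1/3}\big)$ | Theorems 2 and 3 |

*Table 1. Here $e_T=\sqrt{LDR^2/T}$ is the rate of full-precision SGD (Ghadimi and Lan, 2013). The last row holds in the range of Corollary 1.*

**Outline.** Section 2 defines the optimizers. Section 3 presents the algorithm, and Section 4 states the bounds. Proofs are in the appendices.

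### 1.1 Related works

**Stochastic rounding.** Li et al. (2017) derive error floors for SGD with SR and explain why small learning rates do not remove them. Yang et al. (2019, Theorem 3) prove a floor linear in $\Delta$ for constant-step SGD with SR on a scalar quadratic. Kim and Park (2026) prove lower bounds for SR with exact gradients on quadratics. Wang and Mahoney (2026) obtain two-sided scaling laws when features are rounded. These lower bounds concern specific algorithms. Kim (2026) proves information-theoretic bounds when the constraint is on gradient bits.

**Training without master weights.** Kahan summation (Zamirai et al., 2021) and multi-component floats (Yu et al., 2024) keep rounding errors in extra variables. ECO (Nikdan et al., 2026) keeps them in the momentum buffer, which its analysis treats as exact. Our bounds charge for the bits of such buffers.

**Finite-memory inference.** Cover (1969) showed that a clock greatly strengthens a finite-state test. Braverman, Garg and Zamir (2021) studied detecting the bias of a coin from $n$ flips. They located the transition between logarithmically and polynomially many states at bias $n^{-1/3}$. The cube in our bounds has the same origin. Our scalar tools, Lemmas 3–5, are self-contained quantitative forms of that phenomenon, and Lemma 3 follows their idea of recursion without a stack. Wu, Wang and Deng (2026) find the minimax risk of Gaussian mean estimation with a clock and one joint memory, where the penalty in samples is logarithmic.

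**Non-convex lower bounds.** We use the zero-chain principle of Carmon et al. (2020) and Arjevani et al. (2023), in which each stage of a problem reveals the next. Our setting needs a new chain. Its gradient entries must be bounded, and every stage must occupy a constant fraction of the weights.

## 2 Motivation and Background

We minimize $F:\mathbb R^d\to\mathbb R$ with iterates $x_t\in(\Delta\mathbb Z)^d$ and $x_0=0$. Step $t$ receives $g_t=\nabla f_t(x_t)$. The $f_t$ are independent copies of a random function $f$ with $\mathbb Ef=F$ and $\mathbb E\nabla f=\nabla F$. The criterion is

$$G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2 .$$

### 2.1 Elementwise optimizers and rounding rules

Let $k$ divide $d$, and split the coordinates into fixed groups $I$ of size $k$. A **$(k,b)$-optimizer** keeps $b$ auxiliary bits per weight. It starts from $a_{0,I}=0\in\{0,1\}^{kb}$ and updates

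$$(x_{t+1,I},a_{t+1,I})=\Phi_{t,I}(x_{t,I},a_{t,I},g_{t,I},r).\tag{1}$$

The maps $\Phi_{t,I}$ are arbitrary measurable maps and may depend on the problem constants. The seed $r$ is an ideal random string, independent of the data, that can be reread at any step. The case $k=1$ is **elementwise**.

Our lower bounds also let $\Phi_{t,I}$ read all magnitudes $|g_{t',i}|$ with $t'\le t$ and $i\le d$. Exact second moments and gradient norm clipping are therefore free. The optimizers in Theorems 2 and 3 of Ozkara et al. have $k=1$ and $b=0$. Adding weight decay and a 16-bit momentum gives $k=1$ and $b=16$.

A **shift-invariant rule** is a $(1,0)$-optimizer whose increment $x_{t+1,i}-x_{t,i}$ depends only on $t$, $i$, $g_{t,i}$, the magnitudes and the seed. Adam without momentum or weight decay has this form whenever its rounding satisfies $Q_t(y+\Delta;r)=Q_t(y;r)+\Delta$. Examples are SR, nearest rounding with ties rounded up, and rounding with any dither sequence generated from the seed.

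### 2.2 Low-order bits as memory

The following count is only intuition for the theorems.

**Example.** Suppose a gradient entry equals $\pm R$ and has mean of size $\varepsilon$. Its sign is a coin with bias $\varepsilon/R$, and a counter needs about $R/\varepsilon$ states to detect that bias. The weight can move by $\varepsilon/L$ without changing the gradient by more than $\varepsilon$, so it offers about $\varepsilon/(L\Delta)$ states. The two numbers agree at $\varepsilon^2=RL\Delta$, which is the SR floor. Below the floor the counter no longer fits, and its states must take turns in the available space.

## 3 An Optimizer with Masked Low-Order Bits

A **program** of length $n$ and width $m$ reads $n$ independent signs with a common mean $\mu$. It has a fixed initial state and at most $m$ states at each time. Its transitions may depend on the time and on fresh coins. Its output depends on the last state and fresh coins.

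**Lemma 1 (Small-width estimator).** *Let $0<\beta\le1$, and let $q\ge2$ and $h\ge1$ be integers with $q^h\ge1/\beta$. There is a program of width at most $160qh$ and length $O\big(144^h(\beta^{-2}+\beta^{-3}/q)\big)$ whose output satisfies*

$$\mathbb E(\hat\mu-\mu)^2\le\tfrac{25}{36}\mu^2+64\beta^2\qquad\text{for all }\mu\in[-1,1].$$

Algorithm 1 divides the grid into cells of $w$ points. The cell records the current solution, which we call the anchor. The position inside the cell, together with any auxiliary bits, records the state of the estimator.

---

**Algorithm 1** Masked low-order-bit descent (one group, step $t$)

**Require:** a cell size $w$ and an estimator of length $n-1$ with states labelled by $(z,a)\in\mathbb Z_w^k\times\{0,1\}^{kb}$. The seed supplies independent uniform masks $\rho_t\in\mathbb Z_w^k$ for all groups and steps. For each epoch of $n$ steps it supplies one uniform index $l\in\{1,\dots,k\}$. It also supplies all other coins, independently.

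1. $\bar x\gets w\Delta\lfloor x_t/(w\Delta)\rfloor$.
2. **If** $t\equiv0\pmod n$, let $(z,a)$ be the initial state.
3. **Otherwise**, set $z\gets((x_t-\bar x)/\Delta-\rho_t)\bmod w$ and $a\gets a_t$. Draw a sign with mean $g_{t,l}/R$ and use it to advance $(z,a)$ by one step.
4. **If** $t\equiv n-1\pmod n$, read the output $\hat\mu$. Replace $\bar x_l$ by the multiple of $w\Delta$ nearest to $\bar x_l-R\hat\mu/L$. Set $(x_{t+1},a_{t+1})\gets(\bar x,0)$.
5. **Otherwise**, set $x_{t+1}\gets\bar x+\Delta\,((z+\rho_{t+1})\bmod w)$ and $a_{t+1}\gets a$.

---

The mask handles the coupling between weights. Without it, evidence stored in one weight would change the gradients seen by the others, and the inputs to the estimators would be dependent. The mask acts as a one-time pad, in the spirit of subtractive dither (Schuchman, 1964). Every gradient that is used is evaluated at a fresh uniform point of the cell.

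## 4 Theoretical Analysis

**Assumptions.** An *instance* is a pair $(F,f)$ such that (i) $F(0)-\inf F\le dD$, (ii) $\|\nabla f(x)\|_\infty\le R$ for all $x$ almost surely, and (iii) $\nabla F$ is $L$-Lipschitz. These are the assumptions of Ozkara et al., with the initial gap written per parameter. From here on, $c$ and $C$ denote positive constants that depend only on $k$.

### 4.1 The floor of shift-invariant rounding

**Theorem 1.** *Let $R\ge12L\Delta$ and $D\ge R\Delta$. For all $d$ and $T$, every shift-invariant rule has an instance with*

$$G_T\ge dRL\Delta/270 .$$

The quantization term of Ozkara et al. therefore has the right order. No change of dither, learning rate or $\beta_2$ removes it.

### 4.2 Convergence analysis below the floor

Define

$$W=\Big(\frac{2^b\varepsilon}{L\Delta}\Big)^k,\qquad T^\star=\frac{LDR^2}{\varepsilon^4}\Big(1+\frac{R}{\varepsilon W}\Big).$$

The quantity $W$ counts the states of a group whose weights stay in a window of width $\varepsilon/L$.

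**Theorem 2 (Upper bound).** *Let $CL\Delta\le\varepsilon\le\sqrt{LD}\le R$. Let $h\ge1$ be an integer with $W\ge Ch(R/\varepsilon)^{1/h}$. With the parameters of Appendix B.2, Algorithm 1 is a $(k,b)$-optimizer that satisfies $G_T\le d\varepsilon^2$ on every instance, for all $T\ge C^hT^\star$.*

For example, take $k=1$, $b=0$ and $h=\lceil\ln(R/L\Delta)\rceil$. Then an accuracy $\varepsilon$ of order $L\Delta\ln(R/L\Delta)$ is reached in $(R/L\Delta)^{O(1)}$ steps, provided $\varepsilon\le\sqrt{LD}\le R$. Only the logarithm can be improved. Indeed, $F(x)=\frac{L\Delta^2}{4\pi^2}\sum_i\sin(2\pi x_i/\Delta)$ has $\|\nabla F\|^2=dL^2\Delta^2/(4\pi^2)$ at every grid point.

### 4.3 A matching lower bound

The lower bound permits one more resource. At each step, a controller may broadcast $B$ bits that depend arbitrarily on the whole run so far. Every map in (1) may read all messages sent so far. This covers, for example, global scales and learning rates that adapt to the loss, when they are sent in $B$ bits.

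**Theorem 3 (Lower bound).** *Let $L\Delta\le\varepsilon\le c\sqrt{LD}$ and $LD\le R^2$. Suppose that*

$$T\le cT^\star,\qquad d\ge C\,\frac{LD}{\varepsilon^2}\Big(\frac{LD}{\varepsilon^2}+B\Big)T .$$

*For every $(k,b)$-optimizer with a $B$-bit controller, there is an instance on which, with probability at least $1/2$,*

$$\min_{t<T}\|\nabla F(x_t)\|^2\ge4d\varepsilon^2 .$$

*In particular, $G_T\ge2d\varepsilon^2$.*

In the hard instance, half of the groups are *workers*. They must learn $K\asymp LD/\varepsilon^2$ random targets in succession. The other half are *keys*, which record completed stages and unlock the next target. A worker's gradient carries information about its target only inside a window containing $O(W)$ states, so distant grid points cannot be used to speed up learning.

**Corollary 1 (Optimal complexity).** *Fix $k$ and $\delta>0$, and let $R/L\Delta$ be sufficiently large in terms of them. Suppose that $LD\le R^2$ and $L\Delta(R/L\Delta)^\delta\le\varepsilon\le c\sqrt{LD}$. Consider the least $T$ such that, in every dimension, some $(k,b)$-optimizer guarantees $G_T\le d\varepsilon^2$. It equals*

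$$\Theta_{k,\delta}\left(\frac{LDR^2}{\varepsilon^4}+\frac{LDR^3(2^{-b}L\Delta)^k}{\varepsilon^{5+k}}\right).$$

*Proof.* Apply Theorem 3, and apply Theorem 2 with $h=\lceil2/\delta\rceil$. Its hypothesis holds because $W\ge(R/L\Delta)^\delta\ge Ch(R/\varepsilon)^{1/h}$. ∎

For $k=1$ and $b=0$, solving for $\varepsilon^2$ gives the last row of Table 1. The additive term $RL\Delta$ can be replaced by the decaying term $e_T^{2/3}(RL\Delta)^{1/3}$, and by nothing of smaller order in this range. Each auxiliary bit halves the $\varepsilon^{-6}$ term of the complexity. Updating weights in pairs, still with $b=0$, preserves the full-precision rate down to $\varepsilon^2\asymp R^{2/3}(L\Delta)^{4/3}$.

**Remark.** The closest lower bound is Theorem 3 of Yang et al. (2019). It treats one rounding rule with a constant step. Theorem 1 establishes a floor of the same order, in the present setting, for all shift-invariant rules and schedules. Theorems 2 and 3 then give the optimal rate below that floor. We know of no earlier matching bounds on non-convex complexity in terms of weight precision.

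## 5 Conclusion

On a uniform grid, the term $dRL\Delta$ is the true floor of momentum-free shift-invariant rounding. For general elementwise updates without auxiliary bits, it marks a change in complexity from $\varepsilon^{-4}$ to $\varepsilon^{-6}$.

These are worst-case results with large constants, and Algorithm 1 is not proposed as a practical optimizer. The bounds match up to constants only in the range of Corollary 1. The constants depend on $k$, so the lower bound does not address optimizers that couple whole matrices. Floating-point grids, and the exact complexity when $\varepsilon$ is close to $L\Delta$, are not settled here.

# Appendix

Notation introduced in an appendix is local to it.

## A Shift-Invariant Rounding and Proof of Theorem 1

Both lower bounds specify stochastic gradients only on the grid. The next lemma shows that this is enough.

**Lemma 2.** *Let $F$ be continuously differentiable with $\|\nabla F\|_\infty\le R/4$ everywhere. For each grid point $z$, let $g(z)\in\{\pm R/4\}^d$ be random with mean $\nabla F(z)$. Then there is a random function $f$ with $\mathbb Ef=F$, $\mathbb E\nabla f=\nabla F$, $\|\nabla f\|_\infty\le R$, and $\nabla f(z)=g(z)$ on the grid.*

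*Proof.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, with $\chi(0)=1$ and support in $(-\Delta/2,\Delta/2)^d$. Put

$$f(x)=F(x)+\sum_z\chi(x-z)\sum_i\big(g_i(z)-\partial_iF(z)\big)\frac{\sin(M(x_i-z_i))}{M}.$$

At most one $z$ contributes at each $x$. The added term and its gradient have mean zero, and $\nabla f(z)=g(z)$. Each partial derivative of $f$ has absolute value at most $R/4+R/2+O(1/M)$. Take $M$ large. ∎

**Proof of Theorem 1.** Put $N=\lfloor\sqrt{R/(3L\Delta)}\rfloor\ge2$, $\omega=\pi/(N\Delta)$ and $A=L/\omega$. Draw independent uniform phases $\theta_i\in[0,2\pi]$, and let

$$F(x)=\frac A\omega\sum_i\big(1-\cos(\omega x_i-\theta_i)\big).$$

This function is $L$-smooth, and its gap is at most $2dA/\omega\le dR\Delta$. Also

$$4AN/R\le4/(3\pi)<1/2 .$$

Let the gradient entries be independent, equal to $\pm R/4$, with means $\partial_iF(x)$. Lemma 2 turns this into an instance.

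Fix the seed and a coordinate, and drop the coordinate index. Gradient magnitudes are constant. Hence the update is $x_{t+1}=x_t+\Delta\phi_t(\sigma_t)$, where $\sigma_t$ is the sign of the gradient and $\phi_t(\pm1)$ are fixed integers.

Let $Y_t=\exp(2\mathrm i(\omega x_t-\theta))$ and $\varphi_t=\pi(\phi_t(1)-\phi_t(-1))/N$. Up to a deterministic factor of modulus one,

$$Y_{t+1}=Y_t(\cos\varphi_t+\mathrm i\sigma_t\sin\varphi_t).$$

Since $|\mathbb E[\sigma_t\mid x_t,\theta]|\le4A/R$,

$$|\mathbb EY_{t+1}|\le|\cos\varphi_t|\,|\mathbb EY_t|+|\sin\varphi_t|\,\frac{4A}R .$$

The angle $\varphi_t$ is a multiple of $\pi/N$, so $|\sin\varphi_t|$ is either zero or at least $2/N$. Therefore

$$1-|\cos\varphi_t|\ge\tfrac12\sin^2\varphi_t\ge|\sin\varphi_t|/N .$$

Starting from $\mathbb EY_0=0$, induction gives $|\mathbb EY_t|\le4AN/R<1/2$ for all $t$. Using $N\ge\frac23\sqrt{R/(3L\Delta)}$, we obtain

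$$\mathbb E(\partial_iF(x_t))^2=\frac{A^2}2\big(1-\operatorname{Re}\mathbb EY_t\big)\ge\frac{A^2}4\ge\frac{RL\Delta}{27\pi^2}\ge\frac{RL\Delta}{270}.$$

Sum over coordinates and average over time and the seed. Some fixed choice of phases attains the bound. ∎

## B Convergence of Algorithm 1

### B.1 Proof of Lemma 1

**Lemma 3 (Nesting).** *Let programs $P$ and $P'$ have lengths $n,n'$ and widths $m,m'$, and let $P'$ output a sign. There is a program of length $nmn'$ and width $2m+m'$ that simulates $P$ on independent outputs of $P'$.*

*Proof.* Use the states of $P'$ and two copies of the states of $P$, marked *waiting* and *done*. For each step of $P$, schedule one slot of $n'$ inputs for each state $s$ of $P$.

If the machine is waiting in $s$ when that slot begins, it runs $P'$. It need not store $s$, because the time determines it. At the end of the slot it applies the transition of $P$ and marks the result done. In all other slots it stays put. After the last slot, done becomes waiting. Every run of $P'$ uses fresh inputs. ∎

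**Lemma 4 (Amplifier).** *Let $1\le\Lambda\le q^h$. There is a program of width at most $18qh$ and length at most $144^h(\Lambda^2+\Lambda^3/q)$ that outputs a sign. The mean of this sign is odd in $\mu$ and is at least $\min\{\Lambda\mu,1/4\}$ for $\mu\ge0$.*

*Proof.* For an integer $g\ge1$, put $M=4g$. Let $P_g$ run the walk of partial sums for $M^2$ steps, with absorption at $\pm M$. If the final position is $S$, it outputs a sign with conditional mean $S/M$. It has length $16g^2$ and width at most $9g$.

Let $\mu\ge0$. Write $\vartheta$ for the expected number of moves and $p$ for the probability of absorption. Then

$$(1-p)M^2\le\vartheta,\qquad pM^2\le\mathbb ES^2\le\vartheta(1+2\mu M).$$

Adding these gives $\vartheta\ge M^2/(2+2\mu M)$. The output mean is therefore

$$\frac{\mu\vartheta}M\ge\frac{\mu M}{2(1+\mu M)}\ge\min\{g\mu,1/4\}.$$

It is odd in $\mu$ by symmetry.

If $\Lambda\le q$, use $P_{\lceil\Lambda\rceil}$. Otherwise let $h'=\lceil\log_q\Lambda\rceil$, and set

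$$g_1=\dots=g_{h'-1}=q,\qquad g_{h'}=\lceil\Lambda/q^{h'-1}\rceil\le q .$$

The product of the $g_i$ lies in $[\Lambda,2\Lambda]$. Nest the programs $P_{g_i}$ by Lemma 3, with $P_{g_1}$ innermost. The gains multiply, up to the cap $1/4$. The width is at most $18qh$, and the length is at most

$$16q^2\prod_{i=2}^{h'}144g_i^3\le144^h\Lambda^3/q .\qquad∎$$

**Construction of the estimator.** Let $J=\lfloor\log_2(1/\beta)\rfloor$ and $\theta_j=2^j\beta$ for $0\le j\le J$. For $\varsigma=\pm1$, test $(j,\varsigma)$ has three stages.

1. Replace each input $\sigma$ by a sign with conditional mean $(\varsigma\sigma-\theta_j)/2$.
2. Apply Lemma 4 with $\Lambda=1/\theta_j$.
3. Using Lemma 3, take the majority of $68j+1$ outputs. The test passes if the majority is positive.

Call the test *wrong* if it fails although $\varsigma\mu\ge3\theta_j/2$, or passes although $\varsigma\mu\le\theta_j/2$. In either range of $\mu$, the amplifier's mean has the correct sign and absolute value at least $1/4$. By Hoeffding's inequality, the test is wrong with probability at most $e^{-(68j+1)/32}\le8^{-j}$.

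Run both tests for $j=J,J-1,\dots,0$. At the first pass, halt with $\hat\mu=\varsigma\theta_j/2$. If no test passes, output $0$.

Since $J\le qh$, the width, including halting states, is at most

$$18qh+2(68J+2)+2(J+1)\le160qh .$$

The length is at most

$$2\cdot144^h\sum_{j\ge0}(68j+2)^2\big(4^{-j}\beta^{-2}+8^{-j}\beta^{-3}/q\big),$$

which has the stated order.

**Error of the estimator.** Assume $\mu\ge0$. The other case is identical with the signs exchanged. For the analysis, imagine that all tests are run. Let $j_*$ be the largest $j\le J$ with $3\theta_j/2\le\mu$, or $0$ if there is none. In every case $\mu<3\theta_{j_*}$.

Suppose first that no test of index at least $j_*$ is wrong. If $\mu<3\beta/2$, then $0\le\hat\mu\le\mu$. Otherwise test $(j_*,+)$ passes, and $\mu/6\le\hat\mu\le\mu$. In both cases

$$(\hat\mu-\mu)^2\le\tfrac{25}{36}\mu^2+\tfrac94\beta^2 .$$

Suppose next that the largest index of a wrong test is $j\ge j_*$. This has probability at most $2\cdot8^{-j}$. Either the output comes from a test of larger index and lies in $[0,\mu]$, or $|\hat\mu|\le\theta_j/2$. Hence $|\hat\mu-\mu|\le3.5\,\theta_j$. These events contribute at most

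$$\sum_{j\ge0}2\cdot8^{-j}(3.5)^2\,4^j\beta^2=49\beta^2$$

to the mean squared error. This proves Lemma 1. ∎

### B.2 Proof of Theorem 2

Set

$$\eta=\frac{\varepsilon}{200\sqrt k},\qquad\beta=\frac\eta R,\qquad w=\Big\lfloor\frac\eta{L\Delta}\Big\rfloor,\qquad q=\Big\lfloor\frac{(2^bw)^k}{160h}\Big\rfloor .$$

If the constant in the hypotheses is large enough, then $w\ge1$, $q\ge2$, $q^h\ge1/\beta$ and $q\ge cW/h$. The estimator of Lemma 1 therefore fits into the $(2^bw)^k$ available labels. The epoch length satisfies

$$n\le C^h\,\frac{R^2}{\varepsilon^2}\Big(1+\frac R{\varepsilon W}\Big).\tag{2}$$

Consider one epoch. Condition on the past and on the index $l$, and let $\bar x\in\mathbb R^d$ be the vector of anchors. Whenever line 5 is executed, the new masks are independent of everything computed so far. The next iterate is thus uniform on $\bar x+\Delta\{0,\dots,w-1\}^d$, independently of the past.

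Consequently, the $n-1$ gradients used in the epoch are independent and identically distributed. By smoothness, their mean $\bar g$ and all iterates of the epoch satisfy

$$\|\bar g-\nabla F(\bar x)\|\le\eta\sqrt d,\qquad\|\nabla F(x_t)-\nabla F(\bar x)\|\le\eta\sqrt d .\tag{3}$$

Let $S$ consist of the $l$-th coordinate of every group, and let $v$ be $\nabla F(\bar x)$ restricted to $S$. The next anchor is $\bar x^+=\bar x-\tilde g/L$. Here $\tilde g$ is supported on $S$, and each of its entries is within $\eta/2$ of the corresponding $R\hat\mu$.

The estimator for $i\in S$ reads independent signs of mean $\bar g_i/R$. Lemma 1, (3) and Minkowski's inequality give

$$\big(\mathbb E\|\tilde g-v\|^2\big)^{1/2}\le\tfrac56\|\bar g_S\|+\big(8+1+\tfrac12\big)\eta\sqrt d\le\tfrac56\|v\|+11\eta\sqrt d .$$

Since $(y+z)^2\le\frac65y^2+6z^2$, it follows that

$$\mathbb E\|\tilde g-v\|^2\le\tfrac56\|v\|^2+726\,d\eta^2 .$$

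By the descent lemma,

$$F(\bar x^+)\le F(\bar x)-\frac{\|v\|^2}{2L}+\frac{\|\tilde g-v\|^2}{2L}.$$

Averaging also over $l$ yields

$$\mathbb EF(\bar x^+)\le F(\bar x)-\frac{\|\nabla F(\bar x)\|^2}{12kL}+\frac{363\,d\eta^2}L .$$

Let $T\ge n$, and sum over the first $N=\lceil T/n\rceil\le2T/n$ epochs. The expected squared gradient norms at the anchors sum to at most $12kLdD+4356\,kNd\eta^2$. By (3),

$$G_T\le\frac{24\,knLdD}T+(17424\,k+2)\,d\eta^2\le\frac{24\,knLdD}T+\frac{d\varepsilon^2}2 .$$

This is at most $d\varepsilon^2$ when $T\ge48knLD/\varepsilon^2$, a condition that also implies $T\ge n$. Inequality (2) completes the proof. ∎

## C The Lower Bound and Proof of Theorem 3

### C.1 Sensitivity of a finite-state chain

Consider a finite chain with a fixed initial state and transitions $S_{t+1}=\Gamma_t(S_t,\sigma_t)$, where $\sigma_t=\pm1$. A *node* is a pair $\nu=(t,s)$. Given the past and $S_t=s$, the sign $\sigma_t$ has mean $\mu_\nu(u)\in[-\frac12,\frac12]$. This mean is affine in a parameter $u\in[-1,1]$, with slope at most $\beta$ in absolute value. A node is *informative* if its slope is nonzero.

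**Lemma 5.** *Suppose there are at most $N_1$ informative nodes, and they occur at no more than $N_2$ different times. Let $\psi\in[0,1]$ be a function of the final state. Then*

$$\Big|\frac{d}{du}\mathbb E_u\psi\Big|\le\beta\min\{N_1^{1/3},N_2^{1/2}\}.$$

The number of uninformative nodes is unrestricted. The two-copy argument below is a weighted relative of the pairwise-distance potential of Braverman et al. (2014).

*Proof.* Fix $u$. Let $V_t(s)$ be the expected value of $\psi$ when the chain is started from $(t,s)$. Then $Z_t=V_t(S_t)$ is a martingale in $[0,1]$. For $\nu=(t,s)$, put

$$P_\nu=\Pr(S_t=s),\qquad\delta_\nu=|V_{t+1}(\Gamma_t(s,1))-V_{t+1}(\Gamma_t(s,-1))| .$$

The partial derivative of $\mathbb E\psi$ with respect to $\mu_\nu$ has absolute value $P_\nu\delta_\nu/2$. Hence

$$\Big|\frac d{du}\mathbb E_u\psi\Big|\le\frac\beta2\sum_{\nu\text{ informative}}P_\nu\delta_\nu .\tag{4}$$

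The martingale increment at $\nu$ has conditional variance $(1-\mu_\nu^2)\delta_\nu^2/4\ge3\delta_\nu^2/16$. The total variance is at most $1/4$, so

$$\sum_\nu P_\nu\delta_\nu^2\le4/3 .$$

Let $(S',Z')$ be an independent copy. Then $|Z_t-Z_t'|$ is a submartingale. When both copies are at $\nu$, it equals zero, and its expected next value is $(1-\mu_\nu^2)\delta_\nu/2\ge3\delta_\nu/8$. Two independent copies of a variable in $[0,1]$ have expected distance at most $1/2$, so

$$\sum_\nu P_\nu^2\delta_\nu\le4/3 .$$

Now $P_\nu\delta_\nu=(P_\nu\delta_\nu^2)^{1/3}(P_\nu^2\delta_\nu)^{1/3}$. By Hölder's inequality, the sum in (4) is at most $(4/3)^{2/3}N_1^{1/3}$. The probabilities of the informative nodes sum to at most $N_2$, so by Cauchy–Schwarz the sum is also at most $(4N_2/3)^{1/2}$. ∎

### C.2 The hard function

**One group.** Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to one on $[-2,2]^k$, and supported in $(-3,3)^k$. Put $\tau(a)=a_1\chi(a)\in[-3,3]$. Define $\kappa_0$ by

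$$\kappa_0(0)=0,\qquad\kappa_0'(z)=\operatorname{sign}(z)\min\{1,(|z|-1)_+\}.$$

Let $\kappa(a)=A\sum_{l=1}^k\kappa_0(a_l)$, where $A=1+4000\sup\|\nabla\tau\|$. For $0\le\gamma\le10^3$ and $|u|\le1$,

$$\|\gamma(\tau(a)-u)\nabla\tau(a)+\nabla\kappa(a)\|\ge\min\{\gamma,1/4\}\,|\tau(a)-u| .\tag{5}$$

To see this, note that on $[-2,2]^k$ the first entry of the vector is $\gamma(a_1-u)+A\kappa_0'(a_1)$. These two terms never have opposite signs. Outside that cube, $\|\nabla\kappa\|\ge A$, so the left side is at least $1\ge|\tau(a)-u|/4$.

**Blocks.** Fix integers $K,n\ge1$. The variables are a worker block $\xi\in(\mathbb R^k)^{Kn}$ and key blocks $\zeta_1,\dots,\zeta_K\in(\mathbb R^k)^n$. Write $\operatorname{avg}_i$ for the average over the groups of a block.

Give each block the norm $\|a\|_*^2=\operatorname{avg}_i\|a_i\|^2$. The squared norm of $(\xi,\zeta_1,\dots,\zeta_K)$ is the sum over blocks. Gradients of the function $H$ below refer to this inner product.

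For targets $u_j\in[-1,1]^{Kn}$ and $v_j\in[-1,1]^n$, $1\le j\le K$, define

$$\ell_j=\tfrac12\operatorname{avg}_i(\tau(\xi_i)-u_{j,i})^2,\qquad y_j=\tfrac12\operatorname{avg}_i(\tau(\zeta_{j,i})-v_{j,i})^2 .$$

Both lie in $[0,8]$.

**The chain.** Let $\Psi(y)$ equal $1$ for $y\le1/16$, equal $\sin^2(8\pi y)$ on $[1/16,1/8]$, and equal $0$ for $y\ge1/8$. Its derivative is Lipschitz, and

$$\Psi'=-16\pi\sqrt{\Psi(1-\Psi)}\in[-8\pi,0].\tag{6}$$

Put $p_0=1$, and for $1\le j\le K$ put

$$p_j=\Psi(y_j),\qquad w_j=p_{j-1}\prod_{l=j}^K(1-p_l),\qquad\phi_j=\ell_j+\Psi(\ell_j)(y_j-8)\in[-8,8].$$

Define

$$H=\sum_{j=1}^Kw_j\phi_j-17\sum_{j=1}^Kp_j+\operatorname{avg}_i\kappa(\xi_i)+\sum_{j=1}^K\operatorname{avg}_i\kappa(\zeta_{j,i}).$$

The first sum has a probabilistic form. Draw independent $\omega_j\sim\text{Bernoulli}(p_j)$ for $1\le j\le K$. Let $J=1+\max\{j:\omega_j=1\}$, with $\max\emptyset=0$, and set $\phi_{K+1}=0$. Then $w_j=\Pr(J=j)$, and the first sum equals $\mathbb E\phi_J$. With the $\phi$'s held fixed, its derivative in any $p_j$ lies in $[-16,16]$.

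Regard the first two sums as a function of the $\ell_j$ and $y_j$. Let $\alpha_j$ and $\gamma_j$ be its partial derivatives in $\ell_j$ and $y_j$. Then

$$\alpha_j=w_j\big(1+|\Psi'(\ell_j)|(8-y_j)\big)\in[w_j,\,203w_j],\tag{7}$$

$$\gamma_j=w_j\Psi(\ell_j)+m_j|\Psi'(y_j)|\quad\text{for some }m_j\in[1,33].\tag{8}$$

In particular, $\sum_j\alpha_j\le10^3$ and $0\le\gamma_j\le10^3$. The components of $\nabla H$ at a worker group and at a key group are

$$\begin{aligned}&\sum_j\alpha_j(\tau(\xi_i)-u_{j,i})\nabla\tau(\xi_i)+\nabla\kappa(\xi_i),\\&\gamma_j(\tau(\zeta_{j,i})-v_{j,i})\nabla\tau(\zeta_{j,i})+\nabla\kappa(\zeta_{j,i}).\end{aligned}\tag{9}$$

**Lemma 6.** *The following hold for every choice of targets.*

*(a) $H(0)-\inf H\le33K$.*

*(b) If $j\ge2$ and $y_{j-1}\ge1/8$, then $\alpha_j=0$. If $\ell_j\ge1/8$ and $y_j\ge1/8$, then $\gamma_j=0$.*

*(c) $\nabla H$ is $C_1$-Lipschitz, where $C_1$ depends only on $k$.*

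*(d) If $y_K\ge1/8$, then $\|\nabla H\|_*\ge10^{-3}$.*

*Proof.* Part (a) follows from $|\phi_j|\le8$, $0\le p_j\le1$ and $\kappa\ge0=\kappa(0)$. Part (b) follows from (7) and (8).

(c) Move along a line with unit direction $(e_0,e_1,\dots,e_K)$, and use dots for derivatives. All first derivatives are locally Lipschitz. Statements about second derivatives hold almost everywhere.

Since $\tau$ and its first two derivatives are bounded,

$$\dot\ell_j^2+|\ddot\ell_j|\le C\|e_0\|_*^2,\qquad\dot y_j^2+|\ddot y_j|\le C\|e_j\|_*^2 .$$

Thus $\phi_j$, $\dot\phi_j$ and $\ddot\phi_j$ are bounded by $C$. By (6),

$$\dot p_j^2\le Cp_j(1-p_j)\|e_j\|_*^2,\qquad|\ddot p_j|\le C\|e_j\|_*^2 .$$

Let $P(\omega)$ be the law of $\omega$. Put $X_j=\dot p_j(\omega_j-p_j)/(p_j(1-p_j))$. If $p_j\in\{0,1\}$, then $\dot p_j=0$ and we put $X_j=0$. The $X_j$ are independent and centered, with $\sum_j\mathbb EX_j^2\le C$. Differentiating the product $P$ gives

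$$\dot P=P\sum_jX_j,\qquad\ddot P=P\Big[\Big(\sum_jX_j\Big)^2-\sum_jX_j^2\Big]+\sum_j\ddot p_j\,\partial_{p_j}P .$$

Since $\sum_\omega|\partial_{p_j}P|=2$, both $\sum_\omega|\dot P|$ and $\sum_\omega|\ddot P|$ are at most $C$. The product rule now bounds the second derivative of $\mathbb E\phi_J$ by $C$.

The other terms of $H$ have second derivative at most $C\sum_j\|e_j\|_*^2=C$ in absolute value. Hence $|\ddot H|\le C_1$ on every line. Equivalently, both functions $\frac{C_1}2\|\cdot\|_*^2\pm H$ are convex, which gives (c).

(d) Put $\rho=10^{-3}$, and suppose that $\|\nabla H\|_*<\rho$. If $p_j<1$, then $y_j>1/16$. By (5) and (9),

$$\|\nabla_{\zeta_j}H\|_*^2\ge2y_j\min\{\gamma_j,1/4\}^2\ge\tfrac18\min\{\gamma_j,1/4\}^2 .\tag{10}$$

By (6) and (8), $\min\{\gamma_j,1/4\}\ge\frac12\sqrt{p_j(1-p_j)}$. Summing over $j$ gives $\sum_jp_j(1-p_j)\le32\rho^2$.

The most likely value of $\omega$ therefore has probability at least

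$$1-\sum_j\min\{p_j,1-p_j\}\ge1-64\rho^2 .$$

Because $p_K=0$, we have $\sum_{l\le K}w_l=1$, and some $j\le K$ has $w_j\ge1-64\rho^2$.

Let $\alpha=\sum_l\alpha_l\in[1,203]$ and $\bar u=\sum_l\alpha_lu_l/\alpha$. By (7),

$$\|\bar u-u_j\|_\infty\le2\cdot203\cdot64\rho^2<0.026 .$$

Apply (5) to the workers, with coefficient $\alpha$ and target $\bar u$. The root mean square of $\tau(\xi_i)-\bar u_i$ is at most $4\rho$. Thus $\sqrt{2\ell_j}\le0.03$, and so $\Psi(\ell_j)=1$.

Now (8) gives $\gamma_j\ge w_j\ge1/4$, while $p_j\le1-w_j<1$. By (10), $\|\nabla H\|_*^2\ge1/128$, a contradiction. ∎

### C.3 Scaling and the stochastic gradients

For a small constant $c_1=c_1(k)\le1$, set

$$K=\Big\lfloor\frac{c_1LD}{\varepsilon^2}\Big\rfloor,\qquad n=\Big\lfloor\frac d{2kK}\Big\rfloor,\qquad\lambda=\frac L{C_1},\qquad s=\frac{4000\sqrt k\,\varepsilon}\lambda .$$

With suitable constants in Theorem 3, we have $K\ge1$, $K\ge c_1LD/(2\varepsilon^2)$ and $Kn\ge d/(4k)$. We may also take $n/((K+B)T)$ to exceed any prescribed constant.

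Assign $Kn$ of the optimizer's groups to the workers and $n$ groups to each key. The loss ignores the remaining groups. Let $\xi$ be the worker weights divided by $s$, and let $\zeta_j$ be the weights of key $j$ divided by $s\sqrt K$. Define

$$F=\lambda s^2Kn\,H(\xi,\zeta_1,\dots,\zeta_K).$$

The squared Euclidean norm of the weights used is $s^2Kn$ times the squared $*$-norm. Hence $F$ is $L$-smooth, and $\|\nabla F\|^2=\lambda^2s^2Kn\|\nabla H\|_*^2$. By Lemma 6(d),

$$y_K\ge1/8\quad\Longrightarrow\quad\|\nabla F\|^2\ge4d\varepsilon^2 .\tag{11}$$

By Lemma 6(a), the initial gap is at most $CdK\varepsilon^2/L$. This is at most $dD$ when $c_1$ is small.

The components of $\nabla F$ are those in (9), multiplied by $\lambda s$ for workers and by $\lambda s\sqrt K$ for keys. At a grid point, draw the stochastic gradient in two stages.

1. Let $\hat\alpha$ be $10^3$ times the $j$-th unit vector with probability $\alpha_j/10^3$, and zero with the remaining probability. Let each $\hat\gamma_j$ be $10^3$ with probability $\gamma_j/10^3$, and zero otherwise.
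2. Substitute $(\hat\alpha,\hat\gamma)$ for $(\alpha,\gamma)$ in the formula for $\nabla F$. Using one fresh uniform variable per coordinate, output independent entries $\pm R/4$ with these means. Ignored coordinates have mean zero.

The means in stage 2, and the entries of $\nabla F$ at any point, have absolute value at most $C\varepsilon\sqrt K\le C\sqrt{c_1LD}$. Since $LD\le R^2$, this is at most $R/8$ when $c_1$ is small.

Formula (9) is affine in $(\alpha,\gamma)$, so the gradient is unbiased. Lemma 2 now gives an instance. The pair $(\hat\alpha,\hat\gamma)$ takes at most $(K+1)2^K\le4^K$ values, and a zero coefficient always remains zero.

### C.4 Proof of Theorem 3

Draw all target entries independently and uniformly from $[-1,1]$. Fix the optimizer's seed.

**Decoupling the groups.** We use a union bound over transcripts, as in adaptive data analysis (Dwork et al., 2015). A *transcript* $\pi$ lists values of $\hat\alpha$, $\hat\gamma$ and the controller's message for every $t<T$. There are at most $2^{(2K+B)T}$ transcripts.

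For each fixed $\pi$, define the *$\pi$-run* by using these prescribed values in stage 2 and in the optimizer. All $\pi$-runs share their targets and their stage 2 uniform variables with the actual run. By induction on $t$, the actual run coincides with the $\pi$-run of its own transcript.

All gradient magnitudes equal $R/4$. So in a fixed $\pi$-run, the trajectory of a group depends only on that group's target entries and uniform variables. The groups are therefore independent.

Let $\ell^\pi_{j,t}$ and $y^\pi_{j,t}$ be the values of $\ell_j$ and $y_j$ at time $t$ of the $\pi$-run. Each is an average of at least $n$ independent variables in $[0,8]$. Let $\mathcal E$ be the event that, for all $\pi$, $j$ and $t<T$, each of them exceeds its expectation minus $1/48$. By Hoeffding's inequality and the choice of $n$,

$$\Pr(\mathcal E^c)\le2KT\cdot2^{(2K+B)T}\exp(-2n/384^2)\le1/2 .$$

Since $\mathbb Eu_{j,i}^2=1/3$,

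$$\mathbb E\ell^\pi_{j,t}\ge\tfrac16-\operatorname{avg}_i\mathbb E[u_{j,i}\tau(\xi^\pi_{t,i})].$$

Thus, on $\mathcal E$,

$$\ell^\pi_{j,t}<1/8\quad\Longrightarrow\quad\operatorname{avg}_i\mathbb E[u_{j,i}\tau(\xi^\pi_{t,i})]>1/48 .\tag{12}$$

The same implication holds for $y_j$, with $v_j$ and $\zeta_j$ in place of $u_j$ and $\xi$. These expectations are taken with $\pi$ prescribed. They are deterministic functions of $\pi$ and involve no conditioning on the actual transcript.

Fix an outcome in $\mathcal E$, and let $\pi$ be its transcript. Let $t_j$ be the first $t<T$ at which $\ell_j<1/8$. Let $t_j'$ be the first $t<T$ at which $y_j<1/8$. Each is infinite if there is no such time. Put $t_0'=0$.

**Each key waits for the workers.** If $t_j'$ is finite, then $t_j<t_j'$. Otherwise Lemma 6(b) gives $\hat\gamma_j=0$ at all times before $t_j'$. In the $\pi$-run, key $j$ at time $t_j'$ is then independent of $v_j$. Its correlation with $v_j$ is zero, which contradicts the version of (12) for keys.

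**The workers are slow.** Suppose that $t_j$ is finite, and put $N=\max\{t_j-t_{j-1}',0\}$. By Lemma 6(b), $\hat\alpha_j=0$ at all times before $t_{j-1}'$.

Consider worker group $i$ in the $\pi$-run up to time $t_j$. Condition on all its target entries except $u=u_{j,i}$. Let it read the $k$ gradient signs of each step one at a time. This is a chain as in Section C.1. Its state consists of the weights, the auxiliary bits, and the signs already read in the current step. Only finitely many states are reachable.

The means of the signs lie in $[-\frac12,\frac12]$. By (9), they are affine in $u$, with slope at most $\beta=C\varepsilon/R$ in absolute value. The slope is zero unless $\hat\alpha_j\ne0$ and the group's weights lie in $(-3s,3s)^k$. Since $\varepsilon\ge L\Delta$, Lemma 5 applies with

$$N_1=2^k\,2^{kb}(6s/\Delta+1)^kN\le CWN,\qquad N_2=kN .$$

Let $\varphi(u)$ be the conditional expectation of $\tau(\xi^\pi_{t_j,i})$. Apply Lemma 5 to $\psi=(\tau+3)/6$ and integrate by parts:

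$$\mathbb E[u\varphi(u)]=\mathbb E\Big[\frac{1-u^2}2\,\varphi'(u)\Big]\le2\beta\min\{(CWN)^{1/3},(kN)^{1/2}\}.$$

This bound holds for every group and all values of its other targets. Averaging and comparing with (12) gives

$$N\ge n_*:=c\,\frac{R^2}{\varepsilon^2}\Big(1+\frac R{\varepsilon W}\Big).$$

In particular $N>0$, so $t_{j-1}'$ is finite and $t_j\ge t_{j-1}'+n_*$.

**Adding the stages.** If $t_K'$ is finite, the last two steps give $t_K'\ge Kn_*$. But $Kn_*$ is at least a constant multiple of $T^\star$. If the constant in the hypothesis $T\le cT^\star$ is small enough, this contradicts $t_K'<T$.

Hence, on $\mathcal E$, we have $y_K\ge1/8$ at every $t<T$. By (11), all these iterates satisfy $\|\nabla F(x_t)\|^2\ge4d\varepsilon^2$. This has probability at least $1/2$ for every seed. Averaging over the seed shows that some fixed choice of targets has the same guarantee. ∎
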